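# Limits of the convergence theory of the DAMAS algorithm: non-convergence with the original steering vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Chardon, Picheral and Ollivier identified the DAMAS algorithm with coordinate descent for Covariance Matrix Fitting, and deduced its convergence. Their steering vectors are proportional to the Green's vectors, whereas those of Brooks and Humphreys have the reciprocal amplitudes. We show that the convergence theorem extends neither to these original steering vectors nor to phase-only ones. For almost every planar array of at least three microphones in free field, every frequency and every sufficiently distant parallel scan plane, we construct an open set of grids and source powers on which DAMAS, started from zero, does not converge. The data are exact, and the true map is the only fixed point. The failure occurs for cyclic, forward-backward and (almost surely) random updates, with or without diagonal removal. We then consider arbitrary analytic steering vectors satisfying a rank condition. Positive source maps are shown to be stable for cyclic DAMAS on every grid if and only if a normalization makes the point spread function symmetric and positive semi-definite.

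## 1. Introduction

The DAMAS algorithm of Brooks and Humphreys [1] estimates the powers of acoustic sources by applying thresholded Gauss-Seidel iterations to a beamforming map. Chardon, Picheral and Ollivier [2] showed that its fixed points are the solutions of the Covariance Matrix Fitting (CMF) problem [3], and that its random version converges when this solution is unique. Once DAMAS is recognized as coordinate descent for non-negative least squares, a theorem of Luo and Tseng [4] also gives convergence of the cyclic version, without uniqueness.

These results concern *matched* steering vectors, which are scalar multiples of the Green's vectors. Of the four usual formulations listed by Sarradj [5] (see also [6]), two are matched. A third keeps only the phases. The fourth, used in [1], compensates the propagation loss, and gives a microphone at distance $r$ the weight $r$ instead of $1/r$. The normalization considered in Remark 3 of [2] does not account for this difference, which depends on the microphone. As the relative weights tend to one in the far field, one could expect the difference to be harmless there.

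Unmatched adjoints are known to destabilize linear iterations in tomography [7, 8]. Lorenz, Rose and Schöpfer [9] gave conditions, depending on the matrix, under which the randomized Kaczmarz method tolerates them. Oscillations around an unstable fixed point are also familiar in threshold-linear networks [10]. These works do not settle the case of DAMAS, whose matrix is dictated by free-field propagation, and whose thresholding could make an unstable iteration settle at another fixed point. To our knowledge, neither a convergence proof nor a counterexample is available for the steering vectors of [1].

We show that counterexamples exist for almost every planar array, at every frequency, in every sufficiently distant parallel plane (Theorem 1). We then prove a converse to the analysis of [2]: for analytic steering vectors satisfying a rank condition, stability on every grid forces DAMAS to be coordinate descent for a convex quadratic function (Theorem 2). For non-collinear planar arrays with distinct baselines, both unmatched formulations fail this test at every distance (Theorem 3). These are worst-case results, in which the grid is part of the construction.

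Section 2 introduces the model. Non-convergence is the subject of section 3, and stable steering vectors are characterized in section 4. Section 5 concludes, and the proofs are collected in Appendix A.

## 2. Model and DAMAS algorithm

### 2.1. Model

The $M$ microphones lie in a plane, at positions $y_m\in\mathbb R^2$. The sources lie in a parallel scan plane at distance $z>0$, with coordinates $x\in\mathbb R^2$. Let $r_m(x)=(z^2+|x-y_m|^2)^{1/2}$. At wavenumber $\kappa>0$, the Green's vector $d(x)$ and the steering vector $h(x)$ have entries

$$d_m=r_m^{-1}\mathrm e^{-\mathrm i\kappa r_m},\qquad h_m=r_m^{\alpha}\,\mathrm e^{-\mathrm i\kappa r_m}. \tag{1}$$

Up to factors independent of $m$, and in a medium at rest, the usual formulations are the following.

| $\alpha$ | Steering vector | Formulation in [5] |
|---|---|---|
| $-1$ | matched, as in [2] | III, IV |
| $0$ | phase-only | I |
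| $1$ | Brooks and Humphreys [1] | II |

Set $\varphi(x)=d(x)d(x)^H$ and $\psi(x)=h(x)h(x)^H$. Hermitian matrices form a real Euclidean space with $\langle X,Y\rangle=\operatorname{tr}(XY)$. With diagonal removal, the diagonals of all these matrices are set to zero. The point spread function is

$$K(x,x')=\langle\psi(x),\varphi(x')\rangle .$$

For a grid $x_1,\dots,x_N$ and a covariance matrix $C$, we put $A_{ij}=K(x_i,x_j)$ and $b_i=\langle\psi(x_i),C\rangle$. The data are *exact* if $C=\sum_jp^\star_j\varphi(x_j)$, where $p^\star$ contains the true powers. In that case $b=Ap^\star$. The CMF problem is the minimization of $\|\sum_jp_j\varphi(x_j)-C\|_F^2$ over $p\ge0$.

### 2.2. The DAMAS algorithm

An iteration selects an index $i$ and performs the update

$$p_i\leftarrow\max\Big(0,\;p_i-\frac{(Ap-b)_i}{A_{ii}}\Big). \tag{2}$$

The update is *thresholded* if the second argument is negative. *Cyclic* DAMAS repeats the sweep $1,\dots,N$, and *forward-backward* DAMAS repeats the sweep $1,\dots,N,N,\dots,1$. *Random* DAMAS draws independent uniform indices.

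A *fixed point* is a vector unchanged by every update, that is,

$$p\ge0,\qquad Ap-b\ge0,\qquad p^T(Ap-b)=0. \tag{3}$$

If the iterates converge and each index is used infinitely often, the limit is a fixed point.

*Remark 1.* Multiplying $\psi(x_i)$ by a positive number leaves (2) unchanged. Multiplying $\varphi(x_j)$ by a positive number only changes the unit of $p_j$.

## 3. Non-convergence of DAMAS

### 3.1. Perturbation of a singular problem

We start from a symmetric problem whose solutions form a polygon. A non-symmetric perturbation creates a slow drift in this polygon. We choose the drift to be an outward spiral, so that the true map is repelling. The rotation must be strong enough that no fixed point appears on the boundary.

Let $S$ be a symmetric positive semi-definite $N\times N$ matrix with unit diagonal and positive entries. Assume that its kernel has dimension two, with an orthonormal basis $Z\in\mathbb R^{N\times2}$ having no zero row. If $L$ is the strictly lower triangular part of $S$, then $Z^TSZ=0$ gives

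$$Z^T(I+L)Z=\tfrac12I+\chi J,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},$$

for some real $\chi$. Complete $Z$ to an orthonormal basis $(Z,Z_\perp)$. For $A$ close to $S$, with blocks $A^{11},A^{12},A^{21},A^{22}$ in this basis, define the Schur complement

$$\Sigma(A)=A^{11}-A^{12}(A^{22})^{-1}A^{21}.$$

**Proposition 1.** *There is a vector $\bar p\in(\frac12,\frac32)^N$, depending only on $S$, with the following property. As $\varepsilon\to0$, possibly along a sequence, let $p^\star_\varepsilon\to\bar p$ and $A_\varepsilon\to S$, where $A_\varepsilon$ has unit diagonal. Assume that*

$$\varepsilon^{-2}\Sigma(A_\varepsilon)\to B=-\mu I+\beta J,\qquad 0<4N^{3/2}\mu<|\beta|,\qquad\beta\chi\le0. \tag{4}$$

*Then, for small $\varepsilon$, $A_\varepsilon$ is invertible and $p^\star_\varepsilon$ is the only fixed point for $b=A_\varepsilon p^\star_\varepsilon$. Started from zero, the cyclic, forward-backward and (almost surely) random algorithms each perform infinitely many thresholded updates.*

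*Proof.* See Appendix A.1. □

### 3.2. Planar arrays

**Definition 1.** An array with $M\ge3$ is *generic* if, for some numbering of the microphones, $y_1-2y_2+y_3\neq0$ and the following holds. Let $a_m$ be the coordinate of $y_m$ in the direction orthogonal to this vector. Then the differences $a_m-a_n$, $m\ne n$, are pairwise distinct, except for the forced equality $a_1-a_2=a_2-a_3$ and its opposite.

Any other coincidence is a non-trivial polynomial equation in the positions. Almost every array is therefore generic. So is every non-collinear array of three microphones.

**Theorem 1.** *Fix a generic array and $\kappa>0$. Without diagonal removal, let $\alpha\ge0$ and $N=M^2-M+1$. With diagonal removal, let $\alpha\ne-1$ and $N=M^2-M$. For every sufficiently large $z$, there is a non-empty open set of grids and powers $(x_1,\dots,x_N,p^\star)\in(\mathbb R^2)^N\times(0,\infty)^N$ such that, with exact data:*

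1. *$A$ is invertible, and $p^\star$ is both the unique CMF solution and the unique fixed point of DAMAS.*
2. *Started from zero, cyclic DAMAS, forward-backward DAMAS and (almost surely) random DAMAS do not converge. In each case, the estimated power of at least one true source is set to zero infinitely often.*

*Proof.* See Appendix A.2. □

On the same grids and data, the matched matrix is positive definite, and the results of [2, 4] give convergence to $p^\star$. The steering vectors alone cause the failure.

*Remark 2.* The grid points lie near a straight line, and are numbered along it. The ratios $r_m(x_j)/r_n(x_j)$ tend to one as $z\to\infty$, so no far-field criterion independent of the grid can guarantee convergence. Since $A$ is invertible, a small error on $C$ amounts to a small change of $p^\star$, and non-convergence persists.

*Remark 3.* In these examples DAMAS is not a descent method for any continuous objective, convex or not. Indeed, the iterates are bounded. If some continuous function decreased strictly at each update that moves the iterate, every accumulation point of the cyclic sweeps would be a fixed point. The iterates would then converge to $p^\star$.

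## 4. Stable steering vectors

### 4.1. Characterization

In this subsection, $h$ is any real-analytic steering vector on a connected open subset $\Omega$ of the scan plane, with $K(x,x)>0$. We assume the following *rank condition*: at some $x\in\Omega$, the functions $K(x,\cdot)$, $\partial_1K(x,\cdot)$ and $\partial_2K(x,\cdot)$ are linearly independent on $\Omega$. The derivatives are taken with respect to the two coordinates of $x$. The condition says that the beam can be steered in two independent directions.

A fixed point is *stable* if, for each of its neighbourhoods, all trajectories starting close enough to it remain in that neighbourhood.

**Theorem 2.** *Under these assumptions, the following statements are equivalent.*

*(i) For every finite grid in $\Omega$, every numbering, and every $p^\star$ with positive entries, $p^\star$ is stable for cyclic DAMAS with exact data.*

*(ii) There is a function $c:\Omega\to(0,\infty)$ such that $c(x)K(x,x')$ is a symmetric positive semi-definite kernel.*

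*If (ii) fails, the Gauss-Seidel sweep matrix of some grid in $\Omega$ has an eigenvalue of modulus larger than one.*

*Proof.* See Appendix A.3. □

Under (ii), with $\Delta=\operatorname{diag}(c(x_i))$, update (2) is coordinate descent for the convex function $\frac12p^T\Delta Ap-b^T\Delta p$. The structure used in [2] is thus necessary for stability on all grids.

*Remark 4.* Condition (ii) holds when $h(x)$ is a non-zero multiple of $Wd(x)$, for a fixed positive diagonal matrix $W$. A shading that does not depend on the grid point is therefore safe.

### 4.2. The usual formulations

**Theorem 3.** *Assume that the planar array is not collinear and that its baselines $y_m-y_n$, $m\neq n$, are pairwise distinct. Let $h$ be given by (1) with $\alpha\ne-1$, with or without diagonal removal. For all $z>0$ and $\kappa>0$, every non-empty open subset of the scan plane contains a numbered grid on which every $p^\star$ with positive entries is unstable for cyclic DAMAS with exact data.*

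*Proof.* See Appendix A.4. □

This result holds at all distances. Unlike Theorem 1, it does not describe the trajectory starting from zero.

## 5. Conclusion

The convergence of DAMAS depends on the choice of steering vectors. With the original or the phase-only vectors, exact data, uniqueness of the fixed point, random updates and far-field conditions do not together guarantee it. Among analytic steering vectors satisfying the rank condition, stability on all grids holds exactly when a normalization makes the point spread function symmetric and positive semi-definite. This supports the use of matched steering vectors, possibly with a fixed shading, or the direct solution of the CMF problem as in [2].

The examples are ill-conditioned, and we have not estimated the distance from which Theorem 1 applies. How often the failure occurs on the regular grids used in measurements remains open.

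## Appendix A. Proofs

Below, $|\cdot|$ is the Euclidean norm and $\delta_i$ is the $i$-th coordinate vector. In A.1, $c$ and $C$ denote positive constants independent of $\varepsilon$, and the index $\varepsilon$ is often omitted.

### Appendix A.1. Proof of Proposition 1

For small $\varepsilon$, the entries of $A$ are positive and $b_i\le2N$. All fixed points, and all iterates started from zero, thus lie in the invariant box $\mathcal B=[0,2N]^N$. On this box, $e=p-p^\star$ satisfies $|e|\le2N^{3/2}$.

**Choice of $\bar p$.** Consider the unperturbed problem with matrix $S$ and $b=S\mathbf 1$. Let $T_0$ be its sweep map, for either deterministic order, and let $\mathcal E(p)=(p-\mathbf 1)^TS(p-\mathbf 1)$. An update decreases $\mathcal E$ by at least the square of its step. By (3) and convexity, fixed points minimize $\mathcal E$. Hence

$$|T_0p-p|\le C\sqrt{\mathcal E(p)},\qquad \mathcal E(T_0p)<\mathcal E(p)\ \text{ if }\ \mathcal E(p)>0. \tag{A.1}$$

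For each of the two orders, choose an accumulation point $p^\infty$ of $(T_0^k0)_k$. By (A.1) and continuity, $\mathcal E(p^\infty)=0$. Take $\bar p\in(\mathbf 1+\ker S)\cap(\frac12,\frac32)^N$ different from these two points.

**Uniqueness of the fixed point.** Let $Z_\varepsilon=Z-Z_\perp(A^{22})^{-1}A^{21}$, so that $Z_\varepsilon\to Z$ and $AZ_\varepsilon=Z\Sigma$. Write $e=Z_\varepsilon s+f$ with $s=Z^Te$ and $Z^Tf=0$. The two blocks of $w=Ae$ give

$$|f|\le C|w|,\qquad Z^Tw=\Sigma s+o(|w|). \tag{A.2}$$

As $\Sigma$ is invertible, so is $A$.

Suppose that fixed points $p\ne p^\star$ exist for arbitrarily small $\varepsilon$. Then $w\ne0$, and (3) gives

$$e^Tw=-p^{\star T}w\le-|w|/2. \tag{A.3}$$

In particular $e^TAe\le0$, so $e^TSe\to0$. Thus $w\to0$ and $f\to0$, and (A.2) yields $e^Tw=s^T\Sigma s+o(|w|)$. By (4) and (A.2),

$$s^T\Sigma s\ge-(\mu+o(1))\varepsilon^2|s|^2,\qquad|\beta|\varepsilon^2|s|\le(1+o(1))|w|.$$

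Therefore $e^Tw\ge-(2N^{3/2}\mu/|\beta|+o(1))|w|$, which contradicts (A.3).

**Expanding coordinates.** Write $A=I+L_\varepsilon+U_\varepsilon$ with strictly lower and upper triangular parts. Without thresholding, a sweep maps $e$ to $(I-E^{-1}A)e$. Here $E=I+L_\varepsilon$ in the cyclic case and $E=(I+L_\varepsilon)(I+U_\varepsilon)$ in the forward-backward case. The mean of one random update has the same form with $E=NI$.

Let $E_0$ be the limit of $E$. In all three cases $Z^TE_0Z$ is invertible. The matrix $W_0=(Z^TE_0Z)^{-1}Z^TE_0$ satisfies $W_0Z=I$ and $W_0E_0^{-1}S=0$. Zero is thus a semisimple double eigenvalue of $E_0^{-1}S$, with spectral projector $ZW_0$.

Let $\Pi_\varepsilon\to ZW_0$ be the spectral projector of $E^{-1}A$ for its two eigenvalues near zero. Put $W_\varepsilon=Z^T\Pi_\varepsilon$, which tends to $W_0$. Then $W_\varepsilon E^{-1}A=\Lambda_\varepsilon W_\varepsilon$ for a $2\times2$ matrix $\Lambda_\varepsilon$. Multiplying on the right by $Z_\varepsilon$ shows that

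$$\varepsilon^{-2}\Lambda_\varepsilon\to(Z^TE_0Z)^{-1}B.$$

The eigenvalues of this limit have negative real parts. In the cyclic case they are $(-\mu\pm\mathrm i\beta)/(\frac12\pm\mathrm i\chi)$, and their real parts have the sign of $\beta\chi-\mu/2$. In the other cases, $Z^TE_0Z$ is symmetric positive definite and $B+B^T=-2\mu I$. By Lyapunov's theorem, there is a Euclidean norm $|\cdot|_*$ on $\mathbb R^2$ such that, for small $\varepsilon$,

$$|(I-\Lambda_\varepsilon)s|_*\ge(1+c\varepsilon^2)|s|_*. \tag{A.4}$$

In the random case the standard norm can be used.

**Deterministic orders.** The thresholded sweep $T_\varepsilon$ tends to $T_0$ uniformly on $\mathcal B$. Put $\sigma_\varepsilon(p)=|W_\varepsilon(p-p^\star_\varepsilon)|_*$, with limit $\sigma_0$. Since $p^\infty-\bar p$ is a non-zero element of $\ker S$, we have $\sigma_0(p^\infty)>0$. Also, on $\mathcal B$,

$$|p-p^\star|\le C\big(\sigma_\varepsilon(p)+\sqrt{\mathcal E(p)}\big)+o(1).$$

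Using this bound and (A.1), choose first $\rho\in(0,\sigma_0(p^\infty))$ and then $\eta>0$ so small that, for small $\varepsilon$ and all $p\in\mathcal B$ with $\mathcal E(p)\le\eta$:

- $|\sigma_\varepsilon(T_\varepsilon p)-\sigma_\varepsilon(p)|\le\rho$;
- if $\sigma_\varepsilon(p)\le2\rho$, the sweep from $p$ has no thresholded update.

By (A.1) and compactness, the maximum of $\mathcal E\circ T_0$ on $\mathcal B\cap\{\mathcal E\le\eta\}$ is smaller than $\eta$. This set is therefore invariant under $T_\varepsilon$ for small $\varepsilon$. Its subset where $\sigma_\varepsilon\ge\rho$ is also invariant. To see this, use the first property if $\sigma_\varepsilon(p)\ge2\rho$, and the second with (A.4) otherwise.

After some fixed number of sweeps, the unperturbed trajectory satisfies $\mathcal E<\eta$ and $\sigma_0>\rho$. For small $\varepsilon$, the perturbed trajectory thus enters the invariant subset. If thresholding stopped, $\sigma_\varepsilon$ would grow geometrically by (A.4), which is impossible in $\mathcal B$.

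**Random order, without thresholding.** Consider the linear chain $e_{k+1}=e_k-(Ae_k)_i\delta_i$, with $i$ uniform. Let $\mathcal H$ be the set of non-zero $e$ such that $(Ae)_j=0$ for some $j$. We claim that the chain is almost surely unbounded from any point of $\mathcal H$.

Let $e_k\in\mathcal H$ with $(Ae_k)_j=0$. Then $(Ae_{k+1})_j=-A_{ji}(Ae_k)_i$, so the step has length at most $C|e_{k+1}|$. Hence, for some $c_0\in(0,1]$,

$$|e_{k+1}|\ge c_0|e_k|,\qquad e_{k+1}\in\mathcal H. \tag{A.5}$$

Take $e_0\in\mathcal H$ with $|e_0|=1$. Put $s_k=W_\varepsilon e_k$, $f_k=(I-\Pi_\varepsilon)e_k$ and $w_k=Ae_k$. Here $\Pi_\varepsilon$ commutes with $A$ and tends to $ZZ^T$. On its kernel, $|f|_S=(f^TSf)^{1/2}$ is uniformly equivalent to $|f|$. Moreover,

$$w_k=Sf_k+o(|f_k|)+O(\varepsilon^2|s_k|).$$

The mean over $i$ of $|f-(Sf)_i\delta_i|_S^2$ is $|f|_S^2-|Sf|^2/N$. Let $\mathbb E_k$ denote expectation given the first $k$ indices. For some fixed $\theta<1$, we obtain

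$$\begin{aligned}
\mathbb E_k|f_{k+1}|_S^2&\le\theta|f_k|_S^2+C\varepsilon^4|s_k|^2,\\
\mathbb E_ks_{k+1}&=(I-\Lambda_\varepsilon)s_k,\\
\mathbb E_k|s_{k+1}-\mathbb E_ks_{k+1}|^2&\le C\big(|f_k|_S^2+\varepsilon^4|s_k|^2\big).
\end{aligned} \tag{A.6}$$

For a large enough constant $C'$, the quantity $\mathbb E(|s_k|^2+C'|f_k|_S^2)$ therefore grows by a factor at most $1+C\varepsilon^2$ per step. Fix $t>0$ and let $n=\lceil t/\varepsilon^2\rceil$. For $k\le n$,

$$\mathbb E|s_k|^2\le C\mathrm e^{Ct},\qquad\mathbb E|f_k|_S^2\le C\theta^k+C\varepsilon^4\mathrm e^{Ct}.$$

The sequence $m_k=(I-\Lambda_\varepsilon)^{-k}s_k$ is a martingale. By (A.4) and (A.6),

$$\mathbb E|m_n|^2\le C+Cn\varepsilon^4\mathrm e^{Ct}\le C_2.$$

The constant $C_2$ is independent of $t$, provided $\varepsilon$ is small enough in terms of $t$.

We also have $\mathbb E|m_1|\ge2c_1$ for a constant $c_1\in(0,1]$. It suffices to check that the limiting map $e\mapsto(Z^Te-(Se)_iZ^T\delta_i)_{i\le N}$ is injective. If all its components vanish, their mean gives $Z^Te=0$. As $Z$ has no zero row, $Se=0$ follows, and so $e=0$.

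Let $\tau$ be the smaller of $n$ and the first $k\ge1$ with $|e_k|<c_1/2$. Optional stopping gives $\mathbb E|m_\tau|\ge2c_1$ and $\mathbb E|m_\tau|^2\le C_2$. By the Paley-Zygmund inequality, $|m_\tau|\ge c_1$ with probability at least $q=c_1^2/C_2$. On that event,

$$|e_\tau|\ge|s_\tau|/2\ge(1+c\varepsilon^2)^\tau c_1/2.$$

This forces $\tau=n$, and then $|e_\tau|\ge\mathrm e^{ct/2}c_1/2$. On every outcome, (A.5) gives $|e_\tau|\ge c_0c_1/2$.

Choose $t$ such that $qct/2+\log(c_0c_1/2)>0$, and then take $\varepsilon$ small. Restart the argument at $\tau$, using homogeneity, and repeat. Each block adds at least $\log(c_0c_1/2)$ to $\log|e|$. With conditional probability at least $q$, it adds a further $ct/2$. The strong law for bounded martingale differences proves the claim.

**Random order, with thresholding.** The actual iterates never equal $p^\star$. Otherwise, let $k$ be the first iteration where this happens, with index $i$. Since we start from zero, $k\ge2$. The preceding error is $a\delta_i$ with $a\neq0$. The preceding index $j$ differs from $i$, because updates are idempotent. That update returned $p_j^\star>0$, so it was not thresholded. Hence $aA_{ji}=0$, a contradiction.

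If no update is thresholded from iteration $k_0$ on, the error after that iteration lies in $\mathcal H$, and then follows the linear chain while remaining bounded. This event has probability zero. A union over $k_0$ ends the proof. □

### Appendix A.2. Proof of Theorem 1

**Far-field expansion.** Choose coordinates $y_m=(a_m,a'_m)$ as in Definition 1, so that $a'_1-2a'_2+a'_3\ne0$. Put $\omega=\kappa(a_1-a_2)\neq0$ and $\varepsilon=1/z$. For parameters $t_l\in(0,1)$ and $\xi_l\in\mathbb R$, define the grid by

$$u_l=(t_l,\varepsilon\xi_l),\qquad R_l=z/\sqrt{1-|u_l|^2},\qquad x_l=R_lu_l.$$

Then $r_m(x_l)^2=R_l^2-2R_lu_l\cdot y_m+|y_m|^2$. Set

$$v(t)=t\sqrt{1-t^2},\qquad\vartheta_{lm}=\kappa\xi_la'_m-\tfrac\kappa2\sqrt{1-t_l^2}\,\big(|y_m|^2-t_l^2a_m^2\big).$$

Taylor expansion gives, up to $O(\varepsilon^2)$,

$$\kappa r_m(x_l)=\kappa R_l-\kappa t_la_m-\varepsilon\vartheta_{lm},\qquad r_m(x_l)/R_l=1-\varepsilon v(t_l)a_m.$$

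Let $\varphi_0(t)$ have entries $\nu^{-1}\mathrm e^{\mathrm i\kappa t(a_m-a_n)}$, with the diagonal removed if required. The constant $\nu$ gives it unit norm. Following Remark 1, let $\Phi$ and $\Psi$ be the real linear maps with columns $R_l^2\varphi(x_l)/\nu$ and $R_l^{-2\alpha}\psi(x_l)/\nu$. Then

$$\Phi=\Phi_0+\varepsilon\Phi_1+O(\varepsilon^2),\qquad\Psi=\Phi_0+\varepsilon\Psi_1+O(\varepsilon^2). \tag{A.7}$$

The $l$-th column of $\Phi_0$ is $\varphi_0(t_l)$. Those of $\Phi_1$ and $\Psi_1$ are obtained by multiplying its $(m,n)$ entry by, respectively,

$$\mathrm i(\vartheta_{lm}-\vartheta_{ln})+v(t_l)(a_m+a_n)\quad\text{and}\quad\mathrm i(\vartheta_{lm}-\vartheta_{ln})-\alpha v(t_l)(a_m+a_n). \tag{A.8}$$

Let $\mathcal U$ be the span of all $\varphi_0(t)$. By genericity, a Hermitian matrix $H$ is orthogonal to $\mathcal U$ exactly when its trace is zero, $H_{12}=-H_{23}$, and its other entries above the diagonal vanish. Thus $\dim\mathcal U=N-2$ in both cases of the theorem. The orthogonal projector $\Pi$ onto $\mathcal U^\perp$ satisfies

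$$\|\Pi H\|_F^2=|H_{12}-H_{23}|^2+|D(H)|^2, \tag{A.9}$$

where $D(H)$ is the diagonal of $H$ with its mean subtracted. With diagonal removal, $D=0$.

**Choice of the $t_l$.** The functions $t\mapsto\langle H,\varphi_0(t)\rangle$ form a space $\mathcal T$ of trigonometric sums, of dimension $N-2$. It contains $\cos\omega t$ and $\cos2\omega t$.

Take the $t_l$ in an interval short enough that $S=\Phi_0^T\Phi_0$ has positive entries. For almost every choice, any $N-2$ columns of $\Phi_0$ form a basis of $\mathcal U$, because the relevant determinants are non-zero analytic functions. Then $\ker S$ has dimension two, and its orthonormal basis $Z$ has no zero row.

Identify $\mathbb C$ with $\mathbb R^2$. For $\gamma\in\mathbb R^N$, let $X$ and $Y$ be the real $2\times2$ matrices with columns

$$X_j=\sum_l\mathrm i\gamma_l\mathrm e^{\mathrm i\omega t_l}Z_{lj},\qquad Y_j=\frac{a_1-a_3}{\nu}\sum_lv(t_l)\mathrm e^{\mathrm i\omega t_l}Z_{lj}.$$

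We show that, for almost every choice of the $t_l$, $Y$ is invertible and $\gamma\mapsto X$ is onto.

The functions $v\cos\omega t$ and $v\sin\omega t$ are independent modulo $\mathcal T$, since $\sqrt{1-t^2}$ has no meromorphic extension to $\mathbb C$. Together with a basis of $\mathcal T$, they give $N$ functions whose evaluation matrix at the $t_l$ is almost always invertible. If $Ys=0$, this matrix annihilates $Zs$, so $s=0$.

For surjectivity, let $\mathcal L_1,\dots,\mathcal L_{N-2}\in\mathcal T$ be the Lagrange basis at $t_1,\dots,t_{N-2}$. Another basis of $\ker S$ is

$$\zeta^j=\delta_j-\sum_{l\le N-2}\mathcal L_l(t_j)\delta_l,\qquad j=N-1,\,N.$$

If the map is not onto, there are real sinusoids $g_{N-1},g_N$ of angular frequency $\omega$, not both zero, with $\sum_j\zeta^j_lg_j(t_l)=0$ for all $l$. The last two equations show that $g_j$ is a multiple of $\sin\omega(t-t_j)$. The others then show that $F(t_{N-1})$ and $F(t_N)$ are dependent, where

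$$F(t)=\big(\mathcal L_l(t)\sin\omega(t_l-t)\big)_{l\le N-2}.$$

If this held for all $t_{N-1},t_N$, each $\mathcal L_l/\mathcal L_1$ would be a constant multiple of $\sin\omega(t_1-t)/\sin\omega(t_l-t)$. Every ratio of non-zero elements of $\mathcal T$ would then have period $\pi/\omega$, which is false for $\cos2\omega t/\cos\omega t$. By analyticity, dependence occurs only on a null set.

Fix $t_l$ with all these properties. The properties do not depend on the numbering, so we may take the $t_l$ increasing. This fixes $S$, $Z$, $Y$ and $\chi$.

**Choice of the $\xi_l$.** Let $A_\varepsilon$ be $\Psi^T\Phi$, with its rows scaled to give a unit diagonal. Inserting (A.7) in the Schur complement and using $\Phi_0Z=0$ gives

$$\varepsilon^{-2}\Sigma(A_\varepsilon)\to B=(\Psi_1Z)^T\Pi\,(\Phi_1Z).$$

The row scaling adds elements of $\mathcal U$ to the columns of $\Psi_1$, so it does not affect this limit.

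Put $\gamma_l=(\vartheta_{l1}-2\vartheta_{l2}+\vartheta_{l3})/\nu$. This number can be given any real value by choosing $\xi_l$. By (A.8) and (A.9),

$$B=(X-\alpha Y)^T(X+Y)-\alpha\Gamma,\qquad\Gamma=(D\Phi_1Z)^T(D\Phi_1Z).$$

The matrix $X$ can be chosen freely. The matrix $\Gamma$ is positive semi-definite, does not depend on the $\xi_l$, and vanishes with diagonal removal. Set

$$\lambda=\tfrac{1+\alpha}2\neq0,\qquad\tilde X=X+\tfrac{1-\alpha}2Y,\qquad P=\lambda^2Y^TY+\alpha\Gamma.$$

Under the assumptions on $\alpha$, $P$ is positive definite, and

$$B=\tilde X^T\tilde X-P+\lambda\big(\tilde X^TY-Y^T\tilde X\big).$$

Take $\tilde X=O(P-\mu I)^{1/2}$ with $O$ orthogonal. Then $B=-\mu I+\beta J$. At $\mu=0$, $\beta$ is a non-zero linear form in $O$, because $P$ and $Y$ are invertible. Orthogonal matrices span $\mathbb R^{2\times2}$, so $\beta\ne0$ for one of them. Replacing $O$ by $-O$ if necessary gives $\beta\chi\le0$. By continuity, (4) holds for small $\mu>0$.

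**Conclusion.** Take $p^\star=\bar p$ in the rescaled units. For each $\varepsilon$, consider an open neighbourhood of this grid and these powers in which $\Phi$, $\Psi$ and $p^\star$ change by at most $\varepsilon^2$. Any selection from these neighbourhoods satisfies (A.7) with the same $\Phi_1$ and $\Psi_1$, and hence the assumptions of Proposition 1. Its conclusions therefore hold on the whole neighbourhood for all small $\varepsilon$, since a sequence of exceptions would contradict it.

Some coordinate is thus set to zero infinitely often. The only possible limit is $p^\star>0$, so the iterates do not converge. Finally, invertibility of $A$ implies that $\Phi$ is injective, so $p^\star$ is the unique CMF solution. □

### Appendix A.3. Proof of Theorem 2

Near a positive $p^\star$, the sweep acts linearly on the error, through the Gauss-Seidel matrix $G$. Assume (ii), and let $S=\Delta A$. As in (A.1), $|Ge-e|\le C|e|_S$, and $G$ strictly decreases $|e|_S$ when it is non-zero. By compactness modulo $\ker S$, the decrease is by a fixed factor. The total displacement is therefore $O(|e|)$, which gives (i).

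Conversely, (i) implies that $G$ has spectral radius at most one for every grid. We derive (ii) from this property alone, which also proves the last assertion. By continuity, the property extends to grids with repeated points.

The proof uses a classical trace argument for irreducible semigroups [11]. It then passes from a parallel norm to a parallel inner product, as in Szabó's work on Berwald spaces [12]. The conclusion is related to Kakutani's characterization of Euclidean norms by contractive projections [13].

**A common norm.** Normalize the rows so that $K(x,x)=1$. Let $k_x=K(\cdot,x)$, and let $V$ be the finite-dimensional space of analytic functions on $\Omega$ spanned by the $k_x$. The operator

$$P_xf=f-f(x)k_x$$

projects onto $H_x=\{f\in V:f(x)=0\}$. A linear update at $x_i$ applies $P_{x_i}$ to $\sum_le_lk_{x_l}$. The product $P_{x_N}\cdots P_{x_1}$ is therefore induced by $G$ on the span of the $k_{x_l}$, and is the identity on the quotient by this span. All elements of the monoid $\mathcal M$ generated by the $P_x$ thus have traces bounded in modulus by $\dim V$.

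An invariant subspace of the complexification of $V$ that contains $f\ne0$ also contains $k_x$ whenever $f(x)\neq0$. These points are dense, so the subspace is the whole space. Burnside's theorem states that an irreducible unital algebra of complex matrices is the full matrix algebra [11]. Hence $\mathcal M$ contains a basis $(T_j)$ of this algebra.

The bounds on $\operatorname{tr}(TT_j)$, for $T\in\mathcal M$, now show that $\mathcal M$ is bounded. Starting from any Euclidean norm on $V$, define $\|f\|=\sup_{T\in\mathcal M}|Tf|$. Every $P_x$ is a contraction for this norm.

**Transport between the hyperplanes.** Work in a disc on which the rank condition holds. The forms $f\mapsto\partial_1f(x)$ and $f\mapsto\partial_2f(x)$ are then independent on $H_x$. Along a segment $x(t)$, the linear equation

$$\dot f=-\big(\nabla f(x(t))\cdot\dot x(t)\big)\,k_{x(t)}$$

transports $H_{x(0)}$ to $H_{x(t)}$. On $H_{x(t)}$, its flow over a time $\eta$ agrees with $P_{x(t+\eta)}$ up to $O(\eta^2)$. The transport is thus a limit of products of contractions. So is its inverse, which is the transport along the reversed segment. It is therefore an isometry.

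Let $g_x$ be the inner product on $H_x$ defined by the John ellipsoid, the unique ellipsoid of maximal volume in the unit ball of $H_x$. Transport preserves $g_x$. In particular, $Q_x(f)=g_x(P_xf,P_xf)$ depends smoothly on $x$.

For $x'=x+\eta\delta_j$, we have $P_{x'}f=P_{x'}P_xf+f(x)P_{x'}(k_x-k_{x'})$. Transported back to $H_x$, this vector becomes $P_xf-\eta f(x)P_x\partial_jk_x+O(\eta^2)$, where $\partial_jk_x$ is the derivative of $x\mapsto k_x$. Hence

$$\partial_jQ_x(f)=f(x)\,\ell_{j,x}(f),\qquad\ell_{j,x}(f)=-2g_x(P_x\partial_jk_x,P_xf). \tag{A.10}$$

**A common inner product.** Equality of the mixed derivatives in (A.10) gives

$$\partial_1f(x)\,\ell_{2,x}(f)=\partial_2f(x)\,\ell_{1,x}(f)\qquad(f\in H_x).$$

Both sides are products of linear forms. By independence, $\ell_{j,x}(f)=-2\lambda(x)\partial_jf(x)$ on $H_x$, for a smooth function $\lambda$ common to $j=1,2$. On $V$, the two sides differ by a multiple of $f(x)$. Thus, for some smooth functions $\gamma_j$,

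$$\partial_j\big[Q_x(f)+\lambda(x)f(x)^2\big]=\gamma_j(x)f(x)^2\qquad(f\in V).$$

Equate the mixed derivatives again, cancel the linear factor $f(x)$, and restrict to $H_x$. This gives $\gamma_2\partial_1f(x)=\gamma_1\partial_2f(x)$, so $\gamma_1=\gamma_2=0$. The quadratic form $Q(f)=Q_x(f)+\lambda(x)f(x)^2$ is therefore independent of $x$ in the disc. Its bilinear form satisfies

$$Q(k_x,f)=\lambda(x)f(x),\qquad\lambda(x)=Q(k_x). \tag{A.11}$$

By analyticity, the $k_x$ with $x$ in any open set span $V$. Since $Q$ is positive definite on $H_x\ne\{0\}$, it follows that $\lambda(x)\ne0$ at some point of the disc.

Suppose that $\lambda(x)<0$. Choose a nearby $x'$ with $\lambda(x')<0$ and $P_xk_{x'}\ne0$. Then

$$\lambda(x')>\lambda(x)K(x,x')^2=\lambda(x')K(x,x')K(x',x).$$

Thus $K(x,x')K(x',x)>1$. This number is an eigenvalue of the sweep on the grid $(x,x')$, a contradiction.

Consequently $\lambda(x)>0$, and $Q$ is positive definite. The identity $Q(k_x,f)=Q(k_x)f(x)$ extends to $\Omega$ by analyticity. With $c(x)=Q(k_x)$, it gives $c(x)K(x,x')=Q(k_x,k_{x'})$, which is (ii). □

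### Appendix A.4. Proof of Theorem 3

Let $\Omega$ be a disc in the given open set. The kernel $K$ is analytic on the whole scan plane, so analytic identities on $\Omega$ extend to the plane. Also $K(x,x)>0$, since it is a sum of terms $(r_mr_n)^{\alpha-1}$.

For a unit vector $\theta\in\mathbb R^2$ and $R\to\infty$, both $R^2\varphi(R\theta)$ and $R^{-2\alpha}\psi(R\theta)$ tend to the matrix $\varphi_\infty(\theta)$ with entries $\mathrm e^{\mathrm i\kappa\theta\cdot(y_m-y_n)}$, with the diagonal removed if required.

The functions $\mathrm e^{\mathrm i\theta\cdot w}$, for distinct $w\in\mathbb R^2$, are linearly independent on the circle. Indeed, continue the polar angle of $\theta$ to $a+\mathrm iT$. For generic $a$, their growth rates as $T\to\infty$ are all different. As the baselines are distinct, we obtain

$$\langle H,\varphi_\infty(\theta)\rangle=0\ \text{ for all }\theta\quad\Longrightarrow\quad H\text{ is diagonal}. \tag{A.12}$$

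**The rank condition holds.** Number the microphones so that $y_1,y_2,y_3$ are not collinear. The gradients of $r_2-r_1$ and $r_3-r_1$ are independent at $x=y_1$, and hence at some $x\in\Omega$.

Suppose that $aK(x,\cdot)+\xi\cdot\nabla_xK(x,\cdot)=0$ at this point. By (A.12), $a\psi+\xi\cdot\nabla\psi$ is diagonal. Dividing an off-diagonal entry by $\psi_{mn}$ and taking the imaginary part gives $\xi\cdot\nabla(r_m-r_n)=0$. Thus $\xi=0$, and then $a=0$.

**Condition (ii) fails.** It would imply

$$K(x,x')K(x',x'')K(x'',x)=K(x',x)K(x'',x')K(x,x'')$$

on $\Omega$, and hence on the plane. Take $x'=R\theta$ and $x''=R\theta'$, and let $R\to\infty$ after rescaling. The common analytic factor $\langle\varphi_\infty(\theta),\varphi_\infty(\theta')\rangle$ is not identically zero and can be cancelled. This leaves

$$\langle\psi(x),\varphi_\infty(\theta)\rangle\langle\varphi(x),\varphi_\infty(\theta')\rangle=\langle\varphi(x),\varphi_\infty(\theta)\rangle\langle\psi(x),\varphi_\infty(\theta')\rangle.$$

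By (A.12), the off-diagonal parts of $\psi(x)$ and $\varphi(x)$ are proportional. So $(r_mr_n)^{1+\alpha}$ has the same value for all $m\ne n$. As $M\ge3$ and $\alpha\ne-1$, all the $r_m(x)$ are equal, which is false at $x=y_1$.

Theorem 2 now gives a grid whose sweep matrix has an eigenvalue of modulus larger than one. This matrix governs the iteration near every positive $p^\star$, which is therefore unstable. □
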